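# Validity of the Dendrix permutation test under totally positive dependence

Claude

*Autonomous unpublished manuscript*

**Sets of genes with mutually exclusive mutations are candidate driver pathways in cancer. Dendrix scores such a set by a weight, and assesses the weight by permuting each gene's mutations among the patients. This null distribution treats genes as independent and patients as interchangeable, assumptions that copy-number aberrations and unequal mutation rates violate. We ask whether the P-values remain valid. We prove that they do when patients are independent and passenger mutations are totally positive (log-supermodular), jointly with a one-dimensional patient mutability. The guarantee holds for every sample size, conditionally on the mutation counts, and covers the maximum weight over any family of gene sets. For identically distributed patients with full support, total positivity is also necessary for the conditional guarantee. The result singles out the Dendrix weight. Among scores that sum a fixed function of the number of mutated genes per patient, only those equivalent to this weight give a nontrivial test that is valid in this model for all set sizes. When genes are overlapping unions of totally positive events, and any patient may have no event, the test of a single set remains valid, but the test of the maximum weight can fail. Under positive association alone, both can fail. The main tool is a correlation inequality for matrices with independently permuted columns.**

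Driver mutations in one pathway tend to occur in different patients. Vandin et al. (2012) turned this observation into Dendrix, a method that searches a mutation matrix for gene sets of high weight. They assessed significance by permuting each column of the matrix independently. They also noted that copy-number aberrations make neighboring genes dependent, removed hypermutated patients from their glioblastoma data, and remarked that their weight is one choice among many. Whether their test is valid for dependent passenger mutations, and whether this depends on the choice of weight, was not examined.

Later work changed the test. Some methods also fix the number of mutations in each patient (Ciriello et al. 2012; Leiserson et al. 2013). Others estimate patient-specific mutation probabilities (Canisius et al. 2016; Leiserson et al. 2016). The exact test in CoMEt keeps the null distribution but counts the patients with exactly one mutation (Leiserson et al. 2015). Simulations by Canisius et al. (2016) indicate that ignoring unequal mutation rates makes exclusivity tests conservative. For two variables, the behavior of independence tests under positive dependence is classical (Lehmann 1966; Cohen and Sackrowitz 1991). We know of no corresponding finite-sample theorem for larger sets of dependent genes, or for a search over overlapping sets.

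It is tempting to argue that co-occurrence lowers coverage and therefore cannot create exclusivity. This argument concerns means, whereas a P-value concerns a tail. Moreover, fixing the mutation counts makes patients compete for mutations, so the usual inequalities for positive dependence do not apply directly. We show that the conclusion is false under positive association, and false for almost every score. For the Dendrix weight under total positivity, it holds exactly.

The proof combines two ideas with precedents. The first is to study a symmetric model through the binary variables defined by a reflection (Wolff 1989), here the exchange of two patients. Cohen-Alloro and Peled (2017) used reflections to prove that pair densities in spin O(n) models are monotone, and our Lemma 2 is the analogue for permuted columns. The second is to compare coupled and uncoupled copies of a model one variable at a time, as Ruozzi (2012) did for log-supermodular partition functions. His theorem allows neither fixed column sums nor our tail events. The inequality we obtain is also related in form to the Griffiths inequality of Herbst (2022) for monomials in the inner products of independent unit vectors.

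## Results

Let $A$ be a binary matrix with $m\ge2$ rows (patients) and $n$ columns (genes). Let $s_g$ be the number of mutations in gene $g$, and let $s=(s_1,\dots,s_n)$. For a gene set $M$, let $\Gamma(M)$ be the set of patients with a mutation in $M$. The Dendrix weight is

$$W(M)=2|\Gamma(M)|-\sum_{g\in M}s_g .$$

Permuting the columns independently gives the uniform distribution $\Pr_s$ on matrices with counts $s$. Fix a family $\mathcal F$ of candidate sets, such as all sets of $k$ genes. If $M$ has observed weight $w$, its *single-set* and *search-corrected* P-values are

$$p_M=\Pr\nolimits_s[W(M)\ge w],\qquad p_M^*=\Pr\nolimits_s\Big[\max_{M'\in\mathcal F}W(M')\ge w\Big].$$

The second is the correction of Westfall and Young (1993). A P-value $p$ is *valid* if $\Pr[p\le\alpha]\le\alpha$ for all $\alpha$, where $\Pr$ is the true distribution of the data.

**Test Validity Problem:** *For which distributions of passenger mutations, and for which scores in place of $W$, are the permutation P-values valid?*

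### The test is valid when genes attract

We consider the *Gene Attraction Model* (Definition 1). Each patient has an unknown mutability $\theta$, and the probability of a mutation profile $x$ is log-supermodular in $(\theta,x)$. An example is

$$\mu(\theta,x)\propto\exp\Big(\sum_g b_g(\theta)x_g+\sum_{B}J_B\prod_{g\in B}x_g\Big),\tag{1}$$

where each $b_g$ is nondecreasing and $J_B\ge0$ for every block $B$ of genes. Thus each gene may respond to mutability in its own way, and any block may tend to be altered together. The model also allows independent errors in mutation calling.

In this model, the weights of all candidate sets are at least as likely to stay below given thresholds as they are after permutation (Theorem 2). Hence, with probability at least $1-\alpha$, no set of passenger genes has $p_M^*\le\alpha$, whatever the driver genes do (Corollary 1). No parameter has to be estimated. Since the statement covers all candidates at once, it applies to sets found by a greedy search, by a Markov chain that has not converged, or by repeated removal of genes.

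The bound is attained by independent genes and identical patients. The assumption is also sharp: for independent, identically distributed patients with full support, conditional validity for pairs of genes already forces log-supermodularity (Theorem 3).

### Overlapping aberrations and weaker dependence

A gene may be altered by a point mutation or by any of several overlapping copy-number events. Such unions need not be log-supermodular, even when the events are independent. We therefore consider the *Event Union Model* (Definition 3), in which the events satisfy the Gene Attraction Model. We also consider positive association, which requires only that increasing events be nonnegatively correlated. The three assumptions give three different answers (Table 1).

**Table 1.** Validity of the Dendrix P-values for passenger genes

| Assumption | Single set | Search-corrected | Source |
|---|---|---|---|
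| Gene Attraction Model | Valid | Valid | Theorem 2 |
| Event Union Model | Valid | Can fail | Theorem 4 |
| Positive association | Can fail by an unbounded factor | Can fail by an unbounded factor | Theorem 5 |

In the Event Union Model, a Bonferroni correction of the single-set P-values remains valid.

### The choice of weight function

Suppose that a patient with $j$ mutated genes in $M$ contributes $\psi(j)$ to the score. Dendrix uses $\psi(0)=0$ and $\psi(j)=2-j$ for $j\ge1$. We determine all $\psi$ that give a valid test in the Gene Attraction Model (Theorem 6). If one function $\psi$ is used for all set sizes, the only nontrivial valid test is the Dendrix test.

For every other nontrivial test of this form, the ratio of true to nominal error rate is unbounded at some set size. Counting the patients with exactly one mutation fails already for three genes. Penalizing each co-occurring pair fails for four, although this score is concave.

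The guarantee is also lost if the permutations preserve the row sums as well. That test can declare two independent genes exclusive with probability tending to one (Theorem 7).

## Discussion

Although it is built from independent genes and identical patients, the Dendrix test is valid against a much larger null hypothesis. The reason lies in the weight. When the mutations of two patients are redistributed between them, coverage can register only whether all of those mutations go to one patient.

These results have several limitations. First, they concern false discoveries and not power, which can be poor when mutation rates vary widely (Canisius et al. 2016). Second, the model has a single axis of mutability. Tumor subtypes that favor different genes can produce spurious exclusivity (van de Haar et al. 2019), although known subtypes can be handled by permuting within them (see Methods). Third, computing $p_M^*$ requires the maximum weight, or an upper bound on it, in the permuted matrices. Finally, our counterexamples are constructed, and do not measure the error rates of other methods on real tumors.

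## Methods

### The Gene Attraction Model

A nonnegative function $\phi$ on a product of finite subsets of $\mathbb R$ is *log-supermodular*, or multivariate totally positive of order two, if

$$\phi(x)\phi(y)\le\phi(x\wedge y)\,\phi(x\vee y)\quad\text{for all }x,y.$$

Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Products of such functions are log-supermodular. We use four standard facts. The first three follow from the four functions theorem (Ahlswede and Daykin 1978) and allow zero values.

- **(F1)** Under a log-supermodular distribution, increasing events are nonnegatively correlated (Fortuin et al. 1971).
- **(F2)** If two distributions satisfy $\nu(x)\nu'(y)\le\nu(x\wedge y)\nu'(x\vee y)$ for all $x,y$, then every increasing event is at least as likely under $\nu'$ as under $\nu$ (Holley 1974).
- **(F3)** Summing over some coordinates preserves log-supermodularity (Karlin and Rinott 1980).
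- **(F4)** A strictly positive function on $\{0,1\}^n$ is log-supermodular if the defining inequality holds whenever $x$ and $y$ differ in two coordinates (Karlin and Rinott 1980).

**Definition 1.** *A random matrix satisfies the Gene Attraction Model if its rows are independent and row $i$ has distribution $\mu(\theta_i,\cdot)$, for some real numbers $\theta_1,\dots,\theta_m$ and some log-supermodular function $\mu$ on $\{\theta_1,\dots,\theta_m\}\times\{0,1\}^n$.*

The model contains every matrix with independent entries and $\Pr[A_{ig}=1]=q_g(\theta_i)$, where each $q_g$ is nondecreasing. These are the monotone latent variable models of Holland and Rosenbaum (1986). By (F3), the model is preserved when genes are deleted.

It is also preserved by independent calling errors, provided each gene has fixed false positive and false negative rates with sum at most one. Indeed, the probability of a call given the true value is then log-supermodular, and (F3) lets us sum out the true values.

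### A correlation inequality for permuted matrices

Take any real matrix with $m$ rows and $n$ columns. Let $\Omega$ be the set of matrices obtained by rearranging each column, and let $E_0$ be the uniform average over $\Omega$.

Fix $A\in\Omega$ and two rows $i\ne j$. For $\sigma\in\{0,1\}^n$, let $A^\sigma$ agree with $A$ outside these rows. In column $g$, place the larger of $A_{ig},A_{jg}$ in row $i$ if $\sigma_g=1$ and in row $j$ if $\sigma_g=0$, and place the other entry in the other row. The matrices $A^\sigma$ form an *$(i,j)$-cube*. For fixed $i,j$, these cubes partition $\Omega$.

**Definition 2.** *A function $f:\Omega\to[0,\infty)$ is attractive if it is unchanged by reordering whole rows, and $\sigma\mapsto f(A^\sigma)$ is log-supermodular for all $A,i,j$.*

**Theorem 1.** *If $f$ and $h$ are attractive, then $E_0[fh]\ge E_0[f]\,E_0[h]$.*

All proofs are in the Supplemental Material.

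### Validity of the permutation test

**Theorem 2.** *Suppose $A$ satisfies the Gene Attraction Model. For every count vector $s$ of positive probability, every family $\mathcal F$, and all real thresholds $t_M$,*

$$\begin{aligned}\Pr[W(M)\le t_M\ \ \forall M\in\mathcal F\mid s]\ &\ge\ \Pr\nolimits_s[W(M)\le t_M\ \ \forall M\in\mathcal F]\\ &\ge\ \prod_{M\in\mathcal F}\Pr\nolimits_s[W(M)\le t_M].\end{aligned}\tag{2}$$

The second inequality justifies the correction of Šidák (1967) for arbitrarily overlapping gene sets.

**Corollary 1.** *Suppose the columns in a fixed set $\mathcal N$ of genes satisfy the Gene Attraction Model. The other columns may be arbitrary and may depend on them. Then*

$$\Pr[\,p_M^*\le\alpha\text{ for some }M\in\mathcal F\text{ with }M\subseteq\mathcal N\,]\le\alpha .$$

*The same bound holds in two variants:*

1. *$p_M^*$ is replaced by $(1+r)/(1+R)$, where $r$ of $R$ independently permuted matrices have maximum weight at least the observed $W(M)$.*
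2. *The patients form fixed, independent classes, each satisfying its own Gene Attraction Model on $\mathcal N$, and mutations are permuted within classes.*

**Theorem 3.** *Let $m\ge2$, and let the rows be independent with a common, strictly positive distribution $\mu$. The following are equivalent:*

1. *$\mu$ is log-supermodular.*
2. *The first inequality in (2) holds for all counts, families, and thresholds.*
3. *It holds for all counts and thresholds whenever $\mathcal F$ consists of one pair of genes.*

### Weaker forms of dependence

**Definition 3.** *Let $\Xi$ be a matrix of patients by events that satisfies the Gene Attraction Model, with each row having positive probability of being zero. Assign to each gene $g$ a set $E_g$ of events; these sets may overlap. The matrix $A$ satisfies the Event Union Model if $A_{ig}=1$ exactly when $\Xi_{ie}=1$ for some $e\in E_g$.*

**Theorem 4.** *(a) In the Event Union Model, $p_M$ is valid for every fixed $M$.*

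*(b) For every $\alpha\in(0,1)$, there is such a model, with independent events and identical patients, and a family $\mathcal F$ of two pairs, such that $\Pr[\min_{M\in\mathcal F}p_M^*\le\alpha]>\alpha$ for all large $m$.*

Part (a) averages over the counts, so it is consistent with Theorem 3.

**Theorem 5.** *There is a positively associated distribution on a set $M$ of three genes such that, for independent rows with this distribution, $\sup_{m,\alpha}\Pr[p_M\le\alpha]/\alpha=\infty$.*

### Other scores and other permutations

For $|M|=k\ge2$ and $\psi:\{0,\dots,k\}\to\mathbb R$, let

$$T_\psi(M)=\sum_{i=1}^m\psi\Big(\sum_{g\in M}A_{ig}\Big).$$

Let $p_\psi$ be the probability under $\Pr_s$ that $T_\psi(M)$ is at least its observed value. The *inflation* $I_k(\psi)$ is the supremum of $\Pr[p_\psi\le\alpha]/\alpha$ over all $m$, all $\alpha\in(0,1]$, and all Gene Attraction Models.

**Theorem 6.** *If*

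$$\psi(j)=\beta_0+\beta_1j-u\,\mathbf 1[j=0]-v\,\mathbf 1[j=k]\quad\text{with }u,v\ge0,\tag{3}$$

*then $I_k(\psi)=1$, and Theorem 2 holds for $T_\psi$ on sets of size $k$. For every other $\psi$, $I_k(\psi)=\infty$.*

*Consequently, if a function $\psi$ on the nonnegative integers has finite inflation for every $k$, then either $p_\psi\equiv p_M$ or $p_\psi\equiv1$.*

**Theorem 7.** *There is a Gene Attraction Model with identical patients and three genes $a,b,c$, of which $a$ and $b$ are independent, with the following property. Compute the P-value of $W(\{a,b\})$ from the uniform distribution on matrices with the observed row and column sums. With probability tending to one, this P-value is at most $2^{-(1/8-o(1))m}$.*

## References

Ahlswede R, Daykin DE. 1978. An inequality for the weights of two families of sets, their unions and intersections. *Z Wahrsch Verw Gebiete* **43**: 183–185.

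Canisius S, Martens JWM, Wessels LFA. 2016. A novel independence test for somatic alterations in cancer shows that biology drives mutual exclusivity but chance explains most co-occurrence. *Genome Biol* **17**: 261.

Ciriello G, Cerami E, Sander C, Schultz N. 2012. Mutual exclusivity analysis identifies oncogenic network modules. *Genome Res* **22**: 398–406.

Cohen A, Sackrowitz HB. 1991. Tests for independence in contingency tables with ordered categories. *J Multivariate Anal* **36**: 56–67.

Cohen-Alloro O, Peled R. 2017. Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. arXiv:1711.00259.

Fishburn PC, Doyle PG, Shepp LA. 1988. The match set of a random permutation has the FKG property. *Ann Probab* **16**: 1194–1214.

Fortuin CM, Kasteleyn PW, Ginibre J. 1971. Correlation inequalities on some partially ordered sets. *Comm Math Phys* **22**: 89–103.

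Herbst I. 2022. Griffiths inequalities for non-interacting rotors. In *The physics and mathematics of Elliott Lieb*. EMS Press.

Holland PW, Rosenbaum PR. 1986. Conditional association and unidimensionality in monotone latent variable models. *Ann Statist* **14**: 1523–1543.

Holley R. 1974. Remarks on the FKG inequalities. *Comm Math Phys* **36**: 227–231.

Kahn J. 2022. A note on positive association. arXiv:2210.08653.

Karlin S, Rinott Y. 1980. Classes of orderings of measures and related correlation inequalities. I. *J Multivariate Anal* **10**: 467–498.

Lehmann EL. 1966. Some concepts of dependence. *Ann Math Statist* **37**: 1137–1153.

Leiserson MDM, Blokh D, Sharan R, Raphael BJ. 2013. Simultaneous identification of multiple driver pathways in cancer. *PLoS Comput Biol* **9**: e1003054.

Leiserson MDM, Wu H-T, Vandin F, Raphael BJ. 2015. CoMEt: A statistical approach to identify combinations of mutually exclusive alterations in cancer. *Genome Biol* **16**: 160.

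Leiserson MDM, Reyna MA, Raphael BJ. 2016. A weighted exact test for mutually exclusive mutations in cancer. arXiv:1607.02447.

Ruozzi N. 2012. The Bethe partition function of log-supermodular graphical models. arXiv:1202.6035.

Šidák Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *J Am Stat Assoc* **62**: 626–633.

van de Haar J, Canisius S, Yu MK, Voest EE, Wessels LFA, Ideker T. 2019. Identifying epistasis in cancer genomes: A delicate affair. *Cell* **177**: 1375–1383.

Vandin F, Upfal E, Raphael BJ. 2012. De novo discovery of mutated driver pathways in cancer. *Genome Res* **22**: 375–385.

Westfall PH, Young SS. 1993. *Resampling-based multiple testing*. Wiley, New York.

Wolff U. 1989. Collective Monte Carlo updating for spin systems. *Phys Rev Lett* **62**: 361–364.

## Supplemental Material

### A. The correlation inequality

Products of attractive functions are attractive. An attractive function of some of the columns is also attractive as a function of all columns.

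**Lemma 1.** *The following functions are attractive.*

*(a) $f(A)=\prod_i\mu(\text{row }i\text{ of }A)$, for log-supermodular $\mu$.*

*(b) $\mathbf 1[uN_0+vN_1\ge t]$, for $u,v\ge0$. Here $M$ is a set of binary columns, and $N_0$ and $N_1$ count the rows that are all zero and all one on $M$.*

*Proof.* Both functions are unchanged by reordering rows. Fix an $(i,j)$-cube.

(a) The map from $\sigma$ to row $i$ of $A^\sigma$ preserves $\wedge$ and $\vee$, and the map to row $j$ exchanges them. The factors for these two rows are therefore log-supermodular in $\sigma$. The other factors are constant.

(b) Let $D$ be the set of columns of $M$ in which the two rows differ. If $D$ is empty, the function is constant on the cube, so suppose it is not.

If some column of $M$ has a one in both rows, then $N_0$ is constant. Otherwise, exactly one of the two rows is zero on $M$ when $\sigma$ is constant on $D$, and neither is when $\sigma$ is not. The same argument applies to $N_1$ with zero and one exchanged. Thus on the cube

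$$uN_0+vN_1=C+C'\,\mathbf 1[\sigma\text{ is constant on }D],\qquad C'\ge0 .$$

The set where this is at least $t$ is empty, is the whole cube, or is $\{\sigma:\sigma\text{ is constant on }D\}$. Each is closed under $\wedge$ and $\vee$, so its indicator is log-supermodular. ∎

**Lemma 2.** *Let $F$ be attractive, and let columns $a$ and $b$ have the same multiset of entries. Let $K(x,y)$ be the average of $F$ over the matrices with column $a$ equal to $x$ and column $b$ equal to $y$. Then $K(x,y)\le K(x,x)$.*

*Proof.* Suppose $y\ne x$. There are rows $i,j$ with $x_i>x_j$ and $y_i<y_j$. Otherwise one reordering would sort both vectors, and they would be equal. Let $x'$ and $y'$ be $x$ and $y$ with entries $i,j$ exchanged. We claim that $K(x,y)\le K(x,y')$.

The matrices with column $a$ in $\{x,x'\}$ and column $b$ in $\{y,y'\}$ form a disjoint union of $(i,j)$-cubes. Take one of these cubes on which $F$ is not identically zero, and draw $\sigma$ with probability proportional to $F(A^\sigma)$. This distribution is log-supermodular. It is invariant under $\sigma\mapsto\mathbf 1-\sigma$, which exchanges the two rows, so every coordinate has mean $1/2$. By (F1),

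$$\Pr[\sigma_a=1,\sigma_b=1]\ \ge\ \tfrac14\ \ge\ \Pr[\sigma_a=1,\sigma_b=0].$$

The left event gives the columns $(x,y')$, and the right event gives $(x,y)$. Every matrix of the cube arises from the same number of vectors $\sigma$. Hence, within the cube, the sum of $F$ over matrices with columns $(x,y')$ is at least its sum over those with columns $(x,y)$. Summing over cubes proves the claim.

Replacing $y$ by $y'$ strictly increases the inner product with $x$. Repeating the step therefore reaches $x$ after finitely many exchanges, none of which decreases $K$. ∎

*Proof of Theorem 1.* Let $X,Y$ be independent and uniform on $\Omega$, with columns $X_g,Y_g$. All $2n$ columns are independent. For $0\le r\le n$, put

$$c_r=E\big[f(X)\,h(X_1,\dots,X_r,Y_{r+1},\dots,Y_n)\big].$$

Then $c_0=E_0[f]E_0[h]$ and $c_n=E_0[fh]$. For $r\ge1$, the function

$$F(X,Y)=f(X)\,h(X_1,\dots,X_{r-1},Y_r,\dots,Y_n)$$

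is attractive on matrices with $2n$ columns. Applying Lemma 2 to the columns $X_r$ and $Y_r$ gives

$$c_{r-1}=E\,K(X_r,Y_r)\le E\,K(X_r,X_r)=c_r .\qquad∎$$

### B. Validity and its converse

*Proof of Theorem 2.* Adjoin the column $(\theta_1,\dots,\theta_m)$ to a matrix with counts $s$, and let $\Omega$ consist of all rearrangements of the $n+1$ columns. Let $f$ be the product of $\mu$ over the rows. Let $h_M=\mathbf 1[W(M)\le t_M]$ and $h=\prod_{M\in\mathcal F}h_M$. On $\Omega$, the weight $W(M)$ is a constant minus $2N_0$. By Lemma 1, all these functions are attractive.

Both $f$ and $h$ are unchanged by reordering rows. The averages of $f$, $h$, and $fh$ are therefore the same for every fixed arrangement of the adjoined column. Using the true arrangement, and then Theorem 1,

$$\Pr[h=1\mid s]=\frac{E_0[fh]}{E_0[f]}\ge E_0[h]=\Pr\nolimits_s[h=1].$$

Repeated use of Theorem 1 gives $E_0[h]\ge\prod_M E_0[h_M]$. ∎

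*Proof of Corollary 1.* We may assume that some $M\in\mathcal F$ lies in $\mathcal N$. Let $T$ be the largest weight of such a set, and let $H(t)=\Pr_s[T\ge t]$. The function $H$ is nonincreasing and depends only on the counts in $\mathcal N$. Every such $M$ satisfies $p_M^*\ge H(T_{\rm obs})$, where $T_{\rm obs}$ is the observed value of $T$.

Condition on the counts in $\mathcal N$. By Theorem 2 with equal thresholds, we can couple $T_{\rm obs}$ with a draw $T_0$ from the permutation distribution of $T$ so that $T_{\rm obs}\le T_0$. Then

$$\Pr[H(T_{\rm obs})\le\alpha]\le\Pr[H(T_0)\le\alpha]\le\alpha .$$

For the first variant, let $T_1,\dots,T_R$ be the values of $T$ in the permuted matrices. Given the counts in $\mathcal N$, they are independent of $T_{\rm obs}$, and we may take them independent of $T_0$. We have $r\ge\#\{l\ge1:T_l\ge T_0\}$, and the bound follows from the exchangeability of $T_0,\dots,T_R$.

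For the second variant, condition on the counts in $\mathcal N$ within each class. Each weight is a sum of independent contributions from the classes. Replace the classes by their permuted versions one at a time. At each step, condition on the other classes, subtract their contributions from the thresholds, and apply Theorem 2. This gives the stochastic comparison used above. ∎

*Proof of Theorem 3.* Statement 1 implies statement 2 by Theorem 2, and statement 2 implies statement 3. Assume statement 3.

Fix genes $a,b$ and a profile $x$ of the other genes. Write $\mu_{00},\mu_{01},\mu_{10},\mu_{11}$ for the probabilities of its four extensions. Take $s_a=s_b=1$, and $s_g=mx_g$ for the other genes. Then $W(\{a,b\})\le0$ exactly when the mutations of $a$ and $b$ occur in the same patient. The first inequality in (2) becomes

$$\frac{\mu_{11}\mu_{00}}{\mu_{11}\mu_{00}+(m-1)\mu_{10}\mu_{01}}\ge\frac1m .$$

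This says $\mu_{11}\mu_{00}\ge\mu_{10}\mu_{01}$. Now apply (F4). ∎

### C. Weaker forms of dependence

*Proof of Theorem 4(a).* We delete mutations, without changing coverage, so that the remaining entries are independent.

Let $M=\{1,\dots,k\}$. Write $\xi$ and $x$ for the event and gene profiles of a patient with mutability $\theta$. For $g\in M$, put $B=E_1\cup\dots\cup E_{g-1}$ and

$$q_g(\theta)=\Pr\nolimits_\theta[\xi_{E_g\setminus B}\ne0\mid\xi_B=0]=\Pr\nolimits_\theta[x_g=1\mid x_1=\dots=x_{g-1}=0].$$

By log-supermodularity and (F2), the distribution of the events outside $B$ is stochastically increasing in $(\theta,\xi_B)$, over values of positive probability. Hence $q_g$ is nondecreasing, and $\Pr_\theta[x_g=1\mid\xi_B]\ge q_g(\theta)$. Since $\xi_B$ determines $x_1,\dots,x_{g-1}$, averaging gives

$$\Pr\nolimits_\theta[x_g=1\mid x_1,\dots,x_{g-1}]\ge q_g(\theta),\tag{4}$$

with equality when all the earlier entries are zero.

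Take independent uniform variables $U_{ig}$ on $[0,1]$. Generate row $i$ of $A$ on $M$ from left to right, setting $A_{ig}=1$ when $U_{ig}$ is below the left side of (4). Also set $Y_{ig}=\mathbf 1[U_{ig}<q_g(\theta_i)]$. Then $Y\le A$ entrywise, and the first one in each row of $A$ also appears in $Y$. So $Y$ has the same coverage as $A$, and its counts are no larger.

The P-value $p_M$ is the probability that independent uniform subsets of sizes $s_1,\dots,s_k$ cover at least the observed number of patients. For fixed observed coverage, it is nondecreasing in each size. Therefore $p_M(A)\ge p_M(Y)$. The matrix $Y$ satisfies the Gene Attraction Model, so $p_M(Y)$ is valid by Corollary 1 with $\mathcal F=\{M\}$. ∎

*Proof of Theorem 4(b).* Take independent events $a',a'',b',b'',e,d$, and the four genes

$$a=a'\vee a'',\qquad b=b'\vee b'',\qquad c=a'\vee b'\vee e,\qquad d .$$

Give $a'$ and $b'$ probability $\varepsilon\in(0,1/4)$, and give $d$ probability $3/4$. Choose the other probabilities so that $a,b,c$ each have probability $1/2$. Let $\mathcal F=\{\{a,b\},\{c,d\}\}$.

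Write $\chi_{ig}=2A_{ig}-1$. For a pair of genes, put

$$V_{gh}=\frac{2W(\{g,h\})-m}{\sqrt m}=-\frac1{\sqrt m}\sum_i\chi_{ig}\chi_{ih}.$$

Let $\tau=\sqrt3/2$, and define

$$G=-\frac1{\sqrt m}\sum_i\chi_{ic},\qquad Z=V_{ab},\qquad Z'=\frac{V_{cd}-G/2}{\tau}.$$

By the central limit theorem, $(G,Z,Z')$ converges to a Gaussian vector with standard normal coordinates. Because $d$ is independent of the other genes, $Z'$ is independent of $(G,Z)$ in the limit. Given $c=0$, the variables $\chi_a,\chi_b$ are independent with mean $-\varepsilon/(1-\varepsilon)$. Since $E[\chi_a\chi_b]=0$, it follows that

$$\operatorname{Cov}(G,Z)=E[\chi_a\chi_b\chi_c]=-\rho,\qquad\rho=\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^2 .$$

Under $\Pr_s$, the variables $V_{ab}$ and $V_{cd}$ are independent. Each $V_{gh}$ is an affine function of a hypergeometric variable. It has mean $-\sqrt m\,\bar\chi_g\bar\chi_h$ and variance $\frac m{m-1}(1-\bar\chi_g^2)(1-\bar\chi_h^2)$, where bars denote column averages. Up to errors tending to zero in probability, the two means are $0$ and $G/2$, and the two variances are $1$ and $\tau^2$.

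Let $\Phi$ be the standard normal distribution function. The hypergeometric central limit theorem gives

$$\min_{M\in\mathcal F}p_M^*=1-\Phi(T)\,\Phi\Big(\frac{T-G/2}{\tau}\Big)+o_P(1),\qquad T=\max(Z,\ G/2+\tau Z').$$

Define $t(G)$ by $\Phi(t)\Phi((t-G/2)/\tau)=1-\alpha$. Implicit differentiation shows that $0<t'<1/2$. The probability of no rejection converges to $\Pr[T<t(G)]$ for the Gaussian limit. Conditioning on $G$, this equals

$$Q(\rho)=(1-\alpha)\,E\left[\Phi\Big(\frac{t(G)+\rho G}{\sqrt{1-\rho^2}}\Big)\Big/\Phi(t(G))\right].$$

Thus $Q(0)=1-\alpha$. Since $\Phi(t(G))\ge1-\alpha$ and $t$ grows at most linearly, we may differentiate under the expectation:

$$Q'(0)=(1-\alpha)\,E\Big[G\,\frac{\Phi'(t(G))}{\Phi(t(G))}\Big].$$

This is negative, because $G$ has mean zero, $t$ is strictly increasing, and $\Phi'/\Phi$ is strictly decreasing. For small $\varepsilon$, the limiting rejection probability therefore exceeds $\alpha$. ∎

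*Proof of Theorem 5.* Let a patient's mutated genes be the fixed points of a uniform permutation of the three genes. This distribution is positively associated (Fishburn et al. 1988). Kahn (2022) used it to separate association from a stronger property.

Each profile with exactly one mutation has probability $1/6$. Let $m=3r$ and $L=m!/(r!)^3$. With probability $L6^{-m}$, each of these three profiles occurs $r$ times. On this event all patients are covered, and $p_M$ equals $\alpha:=L/\binom mr^3$. Hence

$$\frac{\Pr[p_M\le\alpha]}{\alpha}\ge\frac{\binom mr^3}{6^m}\ge\frac{(27/4)^m}{(m+1)^3\,6^m}=\frac{(9/8)^m}{(m+1)^3}\longrightarrow\infty .\qquad∎$$

### D. Other scores and other permutations

*Proof of Theorem 6.* If (3) holds, then for fixed counts $T_\psi$ is a constant minus $uN_0+vN_1$. By Lemma 1(b), the proofs of Theorem 2 and Corollary 1 apply unchanged. Thus $I_k(\psi)\le1$, and $\alpha=1$ gives equality.

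Put $\delta_j=\psi(j-1)-2\psi(j)+\psi(j+1)$ for $1\le j\le k-1$. Condition (3) says precisely that all $\delta_j\le0$, and that $\delta_j=0$ for $2\le j\le k-2$. It can fail in two ways. In each case we use identical patients whose profile is uniform on a set closed under $\wedge$ and $\vee$. Such a distribution is log-supermodular.

*Case 1: some $\delta_j>0$.* Let $j-1$ genes always be mutated, let two genes be copies of one fair coin, and let the rest never be mutated. For fixed counts, $T_\psi$ is a constant plus $\delta_j$ times the number of patients in whom both of the two genes are mutated. If their common count is $r$, then $p_\psi=1/\binom mr$. Thus

$$\Pr[p_\psi\le1/m]\ge1-2^{1-m},$$

and the inflation is infinite.

*Case 2: $\psi$ is concave and $\delta_j<0$ for some $2\le j\le k-2$.* Let $j-2$ genes always be mutated. Let two genes be copies of one fair coin, and two more be copies of an independent fair coin. The rest are never mutated.

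Take $m$ even, and put $C=\binom m{m/2}$. With probability $C4^{-m}$, the first pair is mutated in exactly half of the patients and the second pair in exactly the other half. Every patient then has $j$ mutations.

There is an affine function $\ell\ge\psi$ with equality only at $j$. The score $T_\ell$ is unchanged by permuting columns. A permuted matrix therefore reaches the observed score only if every patient has exactly two of the four variable genes mutated. At most $6^m$ of the $C^4$ permuted matrices have this property. With $\alpha=6^m/C^4$, which tends to zero,

$$\frac{\Pr[p_\psi\le\alpha]}{\alpha}\ge\frac{C^5}{24^m}\ge\frac{(4/3)^m}{(m+1)^5}\longrightarrow\infty .$$

Finally, finite inflation for every $k$ forces $\delta_1\le0$ and $\delta_j=0$ for all $j\ge2$. Then for fixed counts $T_\psi$ is a constant plus $|\delta_1|\,|\Gamma(M)|$. This gives $p_\psi=p_M$ if $\delta_1<0$, and $p_\psi=1$ if $\delta_1=0$. ∎

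The score $\psi(j)=\mathbf 1[j=1]$ has $\delta_2=1$, so it falls under Case 1 for $k\ge3$. The score $\psi(j)=-\binom j2$ falls under Case 2 for $k\ge4$.

*Proof of Theorem 7.* Let $a$ and $b$ be independent fair coins, and let $c=b$. Let $n_1$ and $n_2$ count the rows $100$ and $011$. With probability tending to one, both equal $(1/4+o(1))m$.

Consider a matrix with the same row and column sums. Rows of sum zero or three are fixed. Each row of sum one chooses a gene, and each row of sum two omits a gene. The column sums are preserved exactly when $b$ is chosen as often as it is omitted, and likewise for $c$. The number of such matrices in which $r$ rows choose $b$ or $c$ is therefore

$$\binom{n_1}{r}\binom{n_2}{r}\sum_l\binom rl^2=\binom{n_1}{r}\binom{n_2}{r}\binom{2r}{r}.$$

The pair $\{a,b\}$ reaches its observed weight exactly when no row of sum one chooses $c$. The P-value is thus

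$$\frac{\sum_r\binom{n_1}r\binom{n_2}r}{\sum_r\binom{n_1}r\binom{n_2}r\binom{2r}r}=\frac1{E\binom{2H}{H}},$$

where $H$ is hypergeometric with mean $n_1n_2/(n_1+n_2)=(1/8+o(1))m$. Since $\binom{2r}r\ge2^r$, Jensen's inequality bounds the P-value by $2^{-EH}$. ∎
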